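\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,bm}

\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof That Coherent States Are Asymptotically Optimal Gaussian Inputs for the Thermal-noise Lossy Bosonic Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The thermal-noise lossy bosonic multiple access channel (MAC) models two transmitters that share a noisy optical link. Anderson and Bash showed that coherent states attain its individual-rate capacities at high mean photon number, and its maximum Gaussian-input rates at low mean photon number. We give short proofs of both results, replacing their case analysis and limit computations with one inequality each. First, heterodyne detection of coherent states is within an additive constant of each individual-rate capacity. Second, if each transmitter displaces a fixed Gaussian state and has mean photon number at most $\bar n$, then each rate bound is at most $(\sqrt{\bar n}+\sqrt{1+\bar n})^2$ times its coherent-state value, for all transmissivities and noise levels. Two examples show that the low-power result does not extend to arbitrary encodings.
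\end{abstract}

\section{Introduction}

Many optical and microwave networks contain links on which several transmitters address one receiver. The bosonic multiple access channel (MAC) is the quantum model of such a link. Yen and Shapiro \cite{yen05} determined its rate region for Gaussian inputs by extending the point-to-point formula of Holevo, Sohma, and Hirota \cite{hsh99}, and found that squeezed states reach rates that coherent states do not. Shi and Zhuang \cite{shi21} gave the coherent-state region and outer bounds for more general phase-insensitive MACs. Since coherent states are far easier to prepare than squeezed states, it is useful to know when they suffice.

Anderson and Bash \cite{anderson22} answered this question for the thermal-noise lossy MAC in two regimes. At high input power, coherent states with heterodyne detection attain the individual-rate capacity to leading order \cite[Lemma~1]{anderson22}. At low input power, coherent states with joint detection attain the maximum Gaussian-input rates to leading order \cite[Lemma~2]{anderson22}. Their proof of the second result, the only one we know of, starts from a two-branch formula for the rate. It treats separately three ways in which the two photon numbers can vanish, splits the third by branch, and evaluates the resulting limits in an appendix, mostly by L'H\^{o}pital's rule.

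We prove both results without case distinctions. The idea at low power is to leave the optimization behind the two-branch formula unsolved. Squeezing cannot lower the effective noise at the receiver, and it can multiply the effective signal by at most a factor $\kappa$ set by the photon budget. By concavity, it multiplies the rate by at most $\kappa$, which tends to one as the budget vanishes.

The ingredients are familiar. Our estimate of the effective signal is an algebraic form of noise whitening by a squeezer, used in \cite[Sec.~IV]{yen05} and \cite{schaefer13}. The high-power argument adapts the standard comparison of heterodyne detection with the noiseless capacity \cite{yuen93,caves94}. We need neither the capacity theorem for phase-insensitive channels \cite{giovannetti14} nor its recent extension to all single-mode Gaussian channels \cite{adesso26}.

One point about scope is needed. Lemma~2 of \cite{anderson22} is worded in terms of capacity, but the limits established there concern the Gaussian-input rates at given photon numbers. That is the statement we prove, for all Gaussian states and with an explicit error term. Those limits are false for unrestricted encodings, as the Appendix shows.

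Section~\ref{sec:prelim} describes the channel and recalls the rate formulas. Section~\ref{sec:main} contains both proofs in full, and Section~\ref{sec:discussion} discusses what they leave open. The proofs do not use the Appendix.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Thermal-Noise Bosonic MAC}

Alice and Bob independently prepare modes $\hat a$ and $\hat b$, with mean photon numbers at most $\bar n_A>0$ and $\bar n_B>0$. The environment mode $\hat e$ is thermal with mean photon number $\bar n_T\ge0$. Charlie receives
\begin{align}
\hat c=\sqrt{\tau_A}\,\hat a+\sqrt{\tau_B}\,\hat b+\sqrt{\tau_E}\,\hat e,
\end{align}
where $\tau_A=\eta_1\eta_2$, $\tau_B=(1-\eta_1)\eta_2$, and $\tau_E=1-\eta_2$, with $0<\eta_1<1$ and $0<\eta_2\le1$. These three weights sum to one. We write $N=\tau_E\bar n_T$ for the thermal photon number that reaches Charlie. Logarithms are natural.

Let $g(x)=(1+x)\log(1+x)-x\log x$, and for $x,y\ge0$ put
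\begin{align}
C(x,y)=g(x+y)-g(y)=\int_0^x g'(y+t)\,\mathrm{d}t. \label{eq:C}
\end{align}
The derivative $g'(t)=\log(1+1/t)$ is positive and decreasing. Hence $C(x,y)$ increases in $x$, decreases in $y$, and satisfies
\begin{align}
C(kx,y)\le k\,C(x,y)\quad\text{for }k\ge1. \label{eq:scale}
\end{align}

\subsection{Individual Rates and the Heterodyne Receiver}

Alice's \emph{individual-rate capacity} $C_A^\star$ is the supremum of $R_A$ over all achievable rate pairs $(R_A,R_B)$. Here the input states are arbitrary and photon numbers are averaged over the code. The benchmark used in \cite{anderson22} is the outer bound
\begin{align}
R_{\mathrm{ub}A}=C(\eta_2\bar n_A,N).
\end{align}
We recall that a \emph{noiseless} bosonic channel with mean photon number $\bar n_A$ has capacity $g(\bar n_A)$ \cite{yuen93}.

When Alice sends coherent states and Bob sends vacuum, heterodyne detection produces a classical complex Gaussian channel with noise variance $1+N$. A Gaussian random code therefore achieves\footnote{Equation (18) of \cite{anderson22} has $1+2N$ in place of $1+N$. Lemma~\ref{lem:high} and its proof hold verbatim for that value of $\gamma$ too.}
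\begin{align}
C_{\mathrm{het}A}=\log(1+\gamma\bar n_A),\qquad \gamma=\frac{\tau_A}{1+N}\le1.
\end{align}
Bob's quantities are defined symmetrically.

\subsection{Gaussian-Input Bosonic MAC}

In a \emph{Gaussian encoding}, Alice and Bob each displace a fixed zero-mean Gaussian state. Let $\bm X$ and $\bm Y$ be the covariance matrices of these states, normalized so that vacuum has covariance $\bm I/4$. The states may be mixed, and squeezed along different axes. Charlie receives a displaced Gaussian state with covariance
\begin{align}
\bm V=\tau_A\bm X+\tau_B\bm Y+\tau_E\bm Z,\qquad \bm Z=\tfrac14(2\bar n_T+1)\bm I. \label{eq:V}
\end{align}
A common phase rotation changes neither photon numbers nor entropies, so we take $\bm V$ to be diagonal. Subscripts $1$ and $2$ denote diagonal entries. The uncertainty principle and the photon-number constraint give
\begin{align}
X_1X_2\ge\tfrac1{16},\qquad X_1+X_2\le\bar n_A+\tfrac12, \label{eq:X}
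\end{align}
and likewise for $\bm Y$ and $\bar n_B$. Alice's remaining photons carry her signal, and Charlie receives
\begin{align}
N_C^A=\tau_A\left(\bar n_A+\tfrac12-X_1-X_2\right)\le\tau_A\bar n_A \label{eq:signal}
\end{align}
of them. Define $N_C^B$ in the same way, and let $N_C^{AB}=N_C^A+N_C^B$.

With joint detection, the rate region for given $\bm X,\bm Y$ consists of the nonnegative pairs with $R_A\le R_{\mathrm{max}A}$, $R_B\le R_{\mathrm{max}B}$, and $R_A+R_B\le R_{\mathrm{max}AB}$ \cite[Sec.~III]{yen05}. For $J\in\{A,B,AB\}$, the bound $R_{\mathrm{max}J}$ is the maximum of the Holevo information
\begin{align*}
g\big(2\sqrt{\det(\bm V+\bm M)}-\tfrac12\big)-g\big(2\sqrt{\det\bm V}-\tfrac12\big)
\end{align*}
over modulation covariances $\bm M\ge0$ with $\tr\bm M=N_C^J$. An off-diagonal entry of $\bm M$ only lowers the determinant, so
\begin{align}
R_{\mathrm{max}J}=\max_{u,v\ge0,\;u+v=N_C^J}C(\Delta,\nu), \label{eq:rate}
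\end{align}
where the \emph{effective signal} and \emph{effective noise} are
\begin{align}
\Delta&=2\sqrt{(V_1+u)(V_2+v)}-2\sqrt{V_1V_2},\\
\nu&=2\sqrt{V_1V_2}-\tfrac12.
\end{align}
The maximizer either equalizes $V_1+u$ and $V_2+v$ or is an endpoint. These are the two branches in \cite[eqs.~(25), (26)]{anderson22}, and we will not need to know which one occurs.

For coherent states, $\bm X=\bm Y=\bm I/4$, so $V_1=V_2$ and $\nu=N$. The circularly symmetric Gaussian random code ($u=v$) then attains all three maxima, which equal
\begin{gather}
C_A=C(\tau_A\bar n_A,N),\qquad C_B=C(\tau_B\bar n_B,N),\notag\\
C_{AB}=C(\tau_A\bar n_A+\tau_B\bar n_B,N). \label{eq:coh}
\end{gather}
We call this region $\mathcal R_{\rm coh}$. The \emph{Gaussian-input capacity region} $\mathcal R_{\rm G}$ is the closed convex hull of the regions of all Gaussian encodings that meet the constraints $\bar n_A$ and $\bar n_B$.

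\section{Asymptotics of Photon-Number Constraints}
\label{sec:main}

We number the two results as in \cite{anderson22}.

\subsection{Large Mean Photon Number}

\begin{lemma}\label{lem:high}
Coherent-state encoding with heterodyne detection is within a constant of both the individual-rate capacity and its outer bound. For $Q\in\{C_A^\star,R_{\mathrm{ub}A}\}$ and all $\bar n_A,\bar n_B$,
\begin{align}
C_{\mathrm{het}A}\le Q\le C_{\mathrm{het}A}+1+\log(1/\gamma). \label{eq:high}
\end{align}
Thus, for a fixed channel, $C_{\mathrm{het}A}/Q\to1$ as $\bar n_A\to\infty$, uniformly in $\bar n_B$. The same holds for Bob.
\end{lemma}

\begin{IEEEproof}
Both values of $Q$ lie between $C_{\mathrm{het}A}$ and $g(\bar n_A)$. For $C_A^\star$, this is because $C_{\mathrm{het}}{}_A$ is achievable, and because a receiver holding Alice's modes could simulate Bob and the channel. For $R_{\mathrm{ub}A}$, inserting $g'(t)\ge1/(1+t)$ in \eqref{eq:C} gives the lower bound, and monotonicity gives $R_{\mathrm{ub}A}\le C(\bar n_A,0)=g(\bar n_A)$. Finally,
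\begin{align*}
g(\bar n_A)&=\log(1+\bar n_A)+\bar n_A\log(1+1/\bar n_A)\\
&\le\log\frac{1+\gamma\bar n_A}{\gamma}+1.
\end{align*}
This proves \eqref{eq:high}. The limit follows since $C_{\mathrm{het}A}\to\infty$.
\end{IEEEproof}

\subsection{Small Mean Photon Number}

\begin{lemma}\label{lem:low}
Let $\bar n=\max(\bar n_A,\bar n_B)$ and $\kappa=(\sqrt{\bar n}+\sqrt{1+\bar n})^2$. Every Gaussian encoding satisfies
\begin{align}
R_{\mathrm{max}J}\le\kappa\,C_J,\qquad J\in\{A,B,AB\}. \label{eq:low}
\end{align}
Hence $\mathcal R_{\rm coh}\subseteq\mathcal R_{\rm G}\subseteq\kappa\mathcal R_{\rm coh}$, and
\begin{align}
\lim_{(\bar n_A,\bar n_B)\to(0,0)}\ \max_{\bm X,\bm Y}\frac{R_{\mathrm{max}J}}{C_J}=1, \label{eq:limit}
\end{align}
uniformly in $\eta_1$, $\eta_2$, and $\bar n_T$. That is, coherent-state encoding with joint detection achieves the Gaussian-input capacity region in the limit of small photon number.
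\end{lemma}

\begin{IEEEproof}
\emph{The effective noise is at least $N$.} By \eqref{eq:V}, the Cauchy--Schwarz inequality, and \eqref{eq:X},
\begin{align*}
\sqrt{V_1V_2}&\ge\tau_A\sqrt{X_1X_2}+\tau_B\sqrt{Y_1Y_2}+\tau_E\sqrt{Z_1Z_2}\\
&\ge\tfrac14(2N+1),
\end{align*}
so $\nu\ge N$.

\emph{The effective signal is at most $\kappa N_C^J$.} By \eqref{eq:X}, for $i=1,2$,
\begin{align*}
4X_i+\frac1{4X_i}\le4(X_1+X_2)\le4\bar n+2=\kappa+\frac1\kappa,
\end{align*}
so $4X_i\in[\kappa^{-1},\kappa]$. Thus $X_1/X_2\in[\kappa^{-2},\kappa^2]$. The same holds for $\bm Y$ and trivially for $\bm Z$, and therefore for their weighted sum $\bm V$. So $s=\sqrt{V_1/V_2}$ lies in $[\kappa^{-1},\kappa]$, and the arithmetic--geometric mean inequality gives
\begin{align*}
\Delta\le\frac{V_1+u}{s}+s(V_2+v)-2\sqrt{V_1V_2}=\frac us+sv\le\kappa N_C^J.
\end{align*}

Inserting both estimates in \eqref{eq:rate}, and then using \eqref{eq:scale} and \eqref{eq:signal},
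\begin{align*}
R_{\mathrm{max}J}\le C(\kappa N_C^J,N)\le\kappa\,C(N_C^J,N)\le\kappa\,C_J.
\end{align*}
The other claims follow because coherent states attain \eqref{eq:coh}, the set $\kappa\mathcal R_{\rm coh}$ is closed and convex, and $\kappa\to1$ as $\bar n\to0$.
\end{IEEEproof}

Since \eqref{eq:limit} is a joint limit, it covers all three cases of \cite{anderson22}: $\bar n_B$ vanishing first, $\bar n_A$ vanishing first, and both vanishing in a fixed ratio. In the first two, the inner limit can be taken as either an upper or a lower limit.

We note that \cite{anderson22} also evaluates $R_{\mathrm{max}A}/C_A$, for fixed $N>0$, when Alice uses coherent states and Bob's squeezing is prescribed rather than optimized. This ratio tends to one whichever Gaussian state Bob uses. Indeed, $u=v$ gives $\Delta\ge N_C^A=\tau_A\bar n_A$ by Cauchy--Schwarz, and $\nu\le V_1+V_2-\frac12\le N+\bar n$. Hence, by \eqref{eq:C} and \eqref{eq:low},
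\begin{align}
\frac{g'(N+2\bar n)}{g'(N)}\le\frac{R_{\mathrm{max}A}}{C_A}\le\kappa.
\end{align}

\section{Discussion and Conclusion}
\label{sec:discussion}

Both asymptotic results of \cite{anderson22} follow from inequalities that hold at every input power. Lemma~\ref{lem:low} also limits the relative gain from squeezing to $\kappa-1=2\sqrt{\bar n}+O(\bar n)$. The first example in the Appendix shows that the order $\sqrt{\bar n}$ is attained when $N>0$. It also explains why squeezing helps at all: a squeezing parameter $r$ at Bob raises Alice's effective signal to first order in $r$, but raises the effective noise only to second order.

The restrictions in Lemma~\ref{lem:low} cannot simply be dropped. If the transmitters may save their photons for a small fraction of the modes, then for $N>0$ Alice exceeds $C_A$ by a constant factor, even when $\bar n_B/\bar n_A$ is fixed. If Bob may use a non-Gaussian state, then on some channels she does so with the same input ensemble in every mode, when $\bar n_A$ vanishes first. We do not settle whether non-Gaussian states help when the ensemble is the same in every mode and $\bar n_B/\bar n_A$ is fixed; the proof in \cite{anderson22} does not treat that case either. Determining the unrestricted low-power region is a natural next problem.

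\appendix

The two examples below concern only the scope of Lemma~\ref{lem:low}. They use the low-duty-cycle signaling known from the theory of capacity per unit cost \cite{verdu90,ding19}, together with the bound $C_A\le\tau_A\bar n_Ag'(N)$ from \eqref{eq:C}.

\subsection{Time-Varying Photon Allocation}

Fix a channel with $N>0$ and a constant $c>0$. Let Bob send squeezed vacuum with $\bm Y=\frac14\operatorname{diag}(e^{2r},e^{-2r})$, which costs $\sinh^2r$ photons. Let Alice send coherent states with $t=c^{-1}\sinh^2r$ photons, choosing $u=0$ and $v=\tau_At$. Then $4V_{1,2}=1+2N+\tau_B(e^{\pm2r}-1)$. With $\lambda=2\tau_B/(1+2N)$, as $r\to0$ we have
\begin{align*}
s=\sqrt{V_1/V_2}=1+\lambda r+O(r^2),\qquad \nu=N+O(r^2),
\end{align*}
and $\Delta=sv+O(v^2)$ with $v=O(r^2)$. Alice's rate is therefore
\begin{align}
C(\Delta,\nu)=\tau_At\,g'(N)\big(1+\lambda r+O(r^2)\big). \label{eq:burst}
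\end{align}
For $c=1$ and $\bar n_A=\bar n_B=t$, this gives $R_{\mathrm{max}A}/C_A\ge1+\lambda\sqrt{\bar n}-O(\bar n)$.

Now fix $r>0$ so that the last factor in \eqref{eq:burst} equals $1+\delta$ with $\delta>0$. Given $\bar n_A\le t$ and $\bar n_B\ge c\bar n_A$, let both transmitters use this encoding in a fraction $\bar n_A/t$ of the modes and send vacuum in the rest. Their average photon numbers are $\bar n_A$ and $c\bar n_A$. Alice achieves
\begin{align}
(1+\delta)\tau_A\bar n_Ag'(N)\ge(1+\delta)C_A,
\end{align}
where $\delta$ does not depend on $\bar n_A$ or $\bar n_B$.

\subsection{A Non-Gaussian State at Bob}

Take $\eta_1=\eta_2=\frac12$ and $\bar n_T=2$, so that $\tau_A=\frac14$ and $N=1$. Fix any $\bar n_B>0$. Smoothly cutting off the vacuum wave function at large $|q|$ and normalizing gives a state with mean photon number at most $\bar n_B$ whose quadrature $\hat q=\operatorname{Re}\hat b$ is bounded. Bob sends this state in every mode. Alice sends a coherent state of real amplitude $2m$ with probability $p=\bar n_A/(4m^2)$, and vacuum otherwise. Note that $C_A\le pm^2\log2$.

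Charlie measures $\operatorname{Re}\hat c$. His outcome is $m+T$ or $T$, with laws $P_m$ and $P_0$. Here $T$ is the sum of a centered Gaussian variable of variance $\frac14\cdot\frac14+\frac12\cdot\frac54=\frac{11}{16}$ and an independent bounded variable. Its density $f$ thus satisfies $-\log f(y)=\frac8{11}y^2+O(1+|y|)$. As $m\to\infty$, the relative entropy is
\begin{align*}
D(P_m\|P_0)=\mathbb E\log\frac{f(T)}{f(T+m)}=\tfrac8{11}m^2+O(m).
\end{align*}
The mutual information $I$ between Alice's input and the outcome is an achievable rate, and $I\ge pD(P_m\|pP_m+(1-p)P_0)$. Lower semicontinuity of relative entropy gives
\begin{align}
\liminf_{\bar n_A\to0}\frac{I}{C_A}\ge\frac{D(P_m\|P_0)}{m^2\log2}.
\end{align}
As $m\to\infty$, the right side tends to $8/(11\log2)>1.04$, however small $\bar n_B$ is.

\end{document}
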